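# Noisy Interactive Graph Search on Trees: Near-Optimal Querying under Independent Latent Error Rates

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Interactive graph search (IGS) labels an object by asking a crowd reachability questions about a hierarchy. Existing guarantees for noisy IGS need error rates that are known or already well estimated. We study a single search on a tree in which the error rate of each worker on each node is hidden. The rates are below 1/2 and are drawn independently from known priors. Given the rates, repeated answers are independent.

We give an explicit algorithm that errs with probability at most δ ≤ 1/10 for all such rates. For every tree, target prior and price list, its expected cost is within an absolute constant of the best algorithm with this guarantee, provided δ ≤ 1/B. Here B is logarithmic in the degree, the price range and the inverse of the smallest advantage over guessing. Without this proviso the factor is O(log B). The proof shows that the optimal cost equals, up to the same factor, that of a noiseless game in which answers arrive after hidden delays.

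## 1 INTRODUCTION

In IGS [1], a searcher locates a target node in a hierarchy by asking whether it lies below chosen nodes. The answers come from paid workers, who make mistakes. Some questions are much harder than others, and the searcher rarely knows which.

**Example 1.** Let the hierarchy be a long path with a uniformly random target, and let ξ and δ be small. Independently, each node is answered correctly at rate 3/4 with probability ξ, and at rate (1+ξ)/2 otherwise. A searcher who knows the good nodes needs O(log n) queries. Treating every node as average suggests ξ⁻² log n queries. The true optimum is Θ(ξ⁻¹ log n), by Theorem 4. □

Cong et al. [2] introduced noisy IGS with known node-dependent error rates. Linghu et al. [3] observed that these rates are usually unavailable, and combined greedy entropy reduction with online estimation. Their query bound depends on the noisiest node and applies once the estimates are accurate. It is not compared with the optimum. They also report that most nodes receive too few answers to be estimated. This leaves open how to search near-optimally while the rates are still unknown.

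**Challenges.** First, each query buys information about both the target and the oracle, and the two must be traded off. Second, a useless node can look reliable by chance. Excluding this at every step would cost more than a constant factor, so decisions must be reversible. Third, a lower bound must hold against algorithms that pool weak evidence from many nodes.

We address these challenges for one search on a tree, with independent hidden rates from known priors. Our contributions are as follows.

- We design IGS-Trial, whose expected cost is O(χ) times optimal on every instance (Theorem 2). Here χ = 1 + ln B/ln(1/δ), with B defined in (1). For degree 400, equal prices, error rates up to 0.4995 and δ = 0.1, we have χ < 3.
- We show that the optimal cost is within a factor O(χ) of the value of a noiseless *delay game* (Theorem 2). The main tool is a test whose conclusion, when retracted, leaves exactly no information about the target.
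- We determine what knowing the rates is worth. With height h, k workers per node and error rates at least 1/4, it saves a factor O(χkh), and on some instances Ω(kh) (Theorem 3).

**Roadmap.** Section 2 defines the model. Sections 3–5 present the tests, the search and the complete algorithm. Section 6 proves near-optimality, and Section 7 draws consequences. Sections 8–10 cover related work, limitations and conclusions.

## 2 PRELIMINARY

The hierarchy is a rooted tree H = (V, E) with n ≥ 2 nodes, maximum degree d and height h. The target v is drawn from a known prior p that is positive on every node. A reachability query on a non-root node asks on which side of its parent edge the target lies. We therefore attach queries to edges.

A *channel* j is a pair of a worker and an edge. Each edge has between 1 and k channels, and k = 1 describes a single aggregated oracle. A query to j costs $w_j\in[1,w_{\max}]$ and names the true side with probability $(1+\gamma_j)/2$. Answers are independent given the target and the *biases* $\gamma_j$. The biases are hidden, and independent of each other and of v. Each has a known prior $\mu_j$ on $[\gamma_0,1]$, where $\gamma_0>0$.

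Fix δ ≤ 1/10 and put

$$D=\ln(1/\delta),\qquad B=\lceil 2\log_2(4d\,w_{\max}\gamma_0^{-2})\rceil,\qquad \chi=1+\frac{\ln B}{D}.\tag{1}$$

**Definition 1 (Noisy IGS with Latent Error Rates).** An algorithm is *δ-correct* if, for every target and all biases in (0,1], it outputs a wrong node with probability at most δ. OPT is the infimum of the expected cost, under the priors, over all randomized adaptive δ-correct algorithms.

Thus the priors affect the cost but not the error guarantee.

**Definition 2 (Delay Game).** Channel j has the hidden delay $m_j=\lceil\gamma_j^{-2}\rceil$. Each query costs $w_j$. The first $m_j-1$ queries return nothing, and the next one *opens* the channel and reveals the true side. To finish, the player names a node z and, on each edge incident to z, an open channel pointing toward z. Each named channel incurs a surcharge $Dw_jm_j$. DEL is the optimal expected total cost.

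All implied constants are absolute. We write TV for total variation distance and KL for Kullback–Leibler divergence.

## 3 ONLINE MODELING

We learn about a channel through *trials*. A trial has a scale τ, which is a power of two, and advances in steps that use fresh answers. Its *age* is the number of steps taken. It dies at a random age R, and it is *permanent* if R = ∞.

### 3.1 Search Trials

Code the two sides of the edge as ±1. A search trial keeps nine running sums and adds one fresh answer to each per step. Its *direction* is the product of the nine signs at age τ. It dies at the first age t ≥ τ at which some sum is zero.

**Lemma 1.** There is a constant $C_0\ge1$ such that the following hold for every bias γ > 0.

- (T1) The law of R does not depend on the target. If R = ∞, the direction is almost surely true. Given any finite value R > τ, the direction is uniform.
- (T2) $P_\gamma(t<R<\infty)\le C_0(\tau/t)^4$ for all t > 0.
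- (T3) If $\gamma^2\tau\ge8$, then $P_\gamma(R=\infty)\ge1/2$.

*Proof.* Negating all answers preserves R, so its law does not depend on the target. A sum that never vanishes from age τ on has the sign of its drift. Since nine is odd, a permanent trial has the true direction. If τ < R < ∞, negate the whole path of the lowest-numbered sum that vanishes at age R. This path has equally many +1 and −1 steps. The map therefore preserves probability and R, and it reverses the direction. This proves (T1).

For one sum, let R′ be its first zero at an age at least τ. For a fair walk, the reflection principle gives $P_0(R'>t)=O(\sqrt{\tau/t})$. A path that ends at zero after r steps has $(1-\gamma^2)^{r/2}$ times its fair probability. Hence

$$P_\gamma(t<R'<\infty)=O\big(e^{-\gamma^2t/2}\sqrt{\tau/t}\big),\qquad P_\gamma(R'=\infty)\le E_0\min(1,\gamma^2R')=O(\gamma\sqrt\tau).$$

It follows that

$$P_\gamma(t<R<\infty)\le 9P_\gamma(t<R'<\infty)P_\gamma(R'>t)^8=O\big(e^{-\gamma^2t/2}(1+\gamma\sqrt t)^8(\tau/t)^{9/2}\big).$$

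This gives (T2), which is trivial for t < τ.

Finally, let S be one sum at age τ, oriented toward the target. The negation argument gives $P_\gamma(R'=\infty)=P(S>0)-P(S<0)\ge1-2e^{-\gamma^2\tau/2}$. As $(1-2e^{-4})^9>1/2$, (T3) follows. □

### 3.2 Certifying Trials

A certifying trial is run for one endpoint z of the edge, with answers toward z coded +1. It takes one answer per step. Round s = 0, 1, … takes $1024\cdot8^s\tau$ answers. The trial dies at the end of the round if their mean is below $(1+2^{-s})/(4\sqrt\tau)$.

**Lemma 2.** If z is the target, a certifying trial satisfies (T2) and (T3), after enlarging $C_0$. It also satisfies:

- (T4) If R = ∞, then almost surely $\gamma^{-2}\le16\tau$.

*Proof.* To die in round s ≥ 1, the trial must pass round s−1 and fail round s. According to which side of the midpoint of the two thresholds γ lies on, one of these events needs a deviation of at least $2^{-s}/(8\sqrt\tau)$. By Hoeffding's inequality its probability is at most $\exp(-2^s)$. This gives (T2). If $\gamma^2\tau\ge8$, round 0 fails with probability at most $e^{-128}$, and summing over rounds gives (T3). The law of large numbers gives (T4). □

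### 3.3 Indices

For each channel we keep the posterior $\nu_j$ of its bias given the lifetimes of its dead trials. Updates on events of probability zero are skipped. Let $q_j(\tau)=\int P_\gamma(R=\infty)\,d\nu_j$. Minimizing over the channels of an edge e and over scales, define

$$y_e=\min_{j,\tau}\frac{w_j\tau}{q_j(\tau)},\qquad y'_e=\min_{j,\tau}\,w_j\tau\Big(D+\frac1{q_j(\tau)}\Big).$$

The first index is used with search trials and the second with certifying trials. Each kind has its own posteriors.

For g ∈ (0,1], choose τ in $[8g^{-2},16g^{-2}]$. Then (T3) gives $q_j(\tau)\ge\nu_j(\gamma\ge g)/2$. For the two kinds of trial, respectively, we obtain

$$\nu_j(\gamma\ge g)\le \frac{32w_j}{y_e\,g^2}\quad\text{for all }g>0,\tag{2}$$

$$\nu_j(\gamma\ge g)\le \frac{64w_j}{y'_e\,g^2}\quad\text{for }g\ge\theta_j:=\sqrt{32w_jD/y'_e}.\tag{3}$$

Trials also exist in the delay game. Ask the channel up to τ times, and set R = ∞ if $m_j\le\tau$ and R = τ otherwise. Later steps are free. Properties (T1)–(T4), and hence (2) and (3), hold here too.

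## 4 NOISY INTERACTIVE GRAPH SEARCH

### 4.1 Index-Driven Strategy

Let $K=(200C_0)^{1/4}$. A search trial f with scale τ and $q_f=q_j(\tau)$ has *base age* $a_f=K\tau/q_f$. If it is alive at age $\lceil a_f\rceil$, we read its direction, and it is *active* until it dies. The *history* records only the trials started, their ages, their deaths and the directions read.

A node *contradicts* an active trial if the trial points away from it. Let A be the set of nodes that contradict no active trial. An edge is *inner* if both endpoints are in A. Trials start only on inner edges, so A is always nonempty and connected. Every edge leaving A carries one active trial, called a *boundary trial*.

For an active trial f of age $t_f$, put

$$\eta_f=\int P_\gamma(t_f<R<\infty)\,d\nu_j,\qquad \ell_f=\frac{\eta_f}{2q_f+\eta_f}.$$

The *weight* of a node u is p(u) times the product of $\ell_f$ over the active trials that u contradicts. Let Z be the total weight.

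For a boundary trial f, let $W_f$ be the total weight of the nodes beyond f, with the factor $\ell_f$ omitted. Then $Z=p(A)+\sum_f\ell_fW_f$. Let $G_f$ be the sum of $W_{f'}$ over the boundary trials f′ activated no earlier than f. The *maturity* of f is

$$\rho_f=\frac{t_f}{a_f\max\big(1,\sqrt{G_f/Z}\big)}.$$

Let ρ be the least maturity, or ∞ if there is no boundary trial. Finally, an inner edge e splits A in two. Let $x_e$ be the p-mass of the lighter part divided by p(A).

**Algorithm 1 (Search).** Repeat forever, taking the first case that applies.

1. If ρ < 1 or |A| = 1, advance a least mature boundary trial by one step. If ρ ≥ 1 and A = {z}, call this step an *audit* of z.
2. If some z ∈ A has p(z) > p(A)/2, make a *heavy probe* on an inner edge incident to z.
3. Make a *light probe* on an inner edge that minimizes $y_e/x_e$.

A probe on e runs the trial that attains $y_e$ until it dies or becomes active.

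### 4.2 Cost of the Search

**Lemma 3.** Condition on the history at the start of an iteration.

(a) The posterior π(u) of the target equals the weight of u divided by Z.

(b) Given also the target, the biases are independent, and each channel without an active trial has law $\nu_j$. Their joint law is the same for all targets in A.

(c) $1-\pi(A)\le0.01\rho^{-4}$.

*Proof.* Given the target u and the biases, the probability of a history is a product over its trials. By (T1), the factor of a dead trial does not depend on u. An active trial contributes $\frac12P_\gamma(t_f<R<\infty)$, plus $P_\gamma(R=\infty)$ unless u contradicts it. Each channel has at most one active trial. Integrating channel by channel gives (a) and (b).

By (T2),

$$\ell_f\le C_0K^{-4}(a_f/t_f)^4\le\frac{\rho^{-4}}{200}\min(1,Z^2/G_f^2).$$

The $G_f$ are the partial sums of the $W_f$, taken from newest to oldest. Hence $\sum_fW_f\min(1,Z^2/G_f^2)\le\int_0^\infty\min(1,Z^2/s^2)\,ds=2Z$, which proves (c). □

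In particular, π(A) ≥ 0.99 at every probe and audit. Write $q_i$ and $y_i$ for the values of q and $y_e$ at the i-th probe. Let Φ be the total cost of the infinite run, excluding audits of the true target.

**Lemma 4.** $E\,\Phi=O\big(E\sum_iq_iy_i\big)$.

*Proof.* Consider one trial f, with parameters w, τ and q, so that qy = wτ. It suffices to show that it contributes O(τ) steps to Φ in conditional expectation.

By (T2), $E[R;R<\infty]=O(\tau)$. So the probe takes $O(\tau)+q\lceil a_f\rceil=O(\tau)$ expected steps. The trial becomes active with probability at most $q+C_0(q/K)^4\le2q$.

Condition on the history just before its direction is read. Call the trials then active *old*, and let b be an endpoint of the edge of f. Consider the alternative law in which f and all later trials behave as if b were the target. By the factorization in Lemma 3, its likelihood ratio to the true law is $Z^b/Z$. Here $Z^b$ is computed like Z, except that a trial that is not old contributes its factor ℓ exactly when b contradicts it. This ratio is a nonnegative supermartingale that starts at 1.

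While f is a boundary trial, one endpoint b of its edge lies in A. Then $Z^b$ contains only old factors. The sets beyond distinct boundary trials are disjoint and every ℓ is at most 1, so $G_f\le Z^b$. The maximal inequality, applied to both endpoints, gives $P(\sup G_f/Z>s^2)\le2/s^2$. Therefore

$$M=a_f\max\big(1,\sup\sqrt{G_f/Z}\big)\quad\text{satisfies}\quad EM\le3a_f.$$

When f is advanced at age t, we have $\rho=\rho_f\ge t/M$. By Lemma 3(c), this step counts toward Φ with conditional probability at most $\min(1,\rho^{-4})\le\min(1,(M/t)^4)$. The sum over t is at most 4M/3. The expected contribution after activation is thus at most $2q\cdot4a_f=8K\tau$ steps. □

## 5 IGS-TRIAL

Every audited node z receives a *verifier*. Its *rank* r is its position in the order of first audits.

**Verification.** The verifier treats the edges incident to z in turn, starting from its own copies of the priors. On an edge e, it runs the certifying trial that attains $y'_e$. Whenever the trial dies, it updates $\nu_j$ and chooses again.

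A trial alive at age $\lceil K\tau/q\rceil$ is a *survivor*. Each further step of the l-th survivor on e is accompanied by one query of a fresh *confirmation test* on the same channel. Round s ≥ 1 of this test takes $2^s$ answers. It confirms e if their sum toward z is at least

$$\sqrt{2^{s+1}\ln(8r^2l^2s^2/\delta)}.$$

The test is discarded if its trial dies.

**Algorithm 2 (IGS-Trial).** Run Algorithm 1. Each audit of z credits the verifier of z with the cost of that audit. A verifier runs whenever its credit pays for its next query. Output the first node whose incident edges are all confirmed.

**Theorem 1 (Correctness).** IGS-Trial is δ-correct.

*Proof.* For z ≠ v, all channels on the edge from z toward v have negative mean toward z. By Hoeffding's inequality, the probability that any such edge is confirmed is at most $\sum_{r,l,s}\delta/(8r^2l^2s^2)<\delta$. □

For the analysis, continue the certifying trials on each edge at the true target until one is permanent, even if the edge is confirmed earlier. Let Σ′ be the sum of $q\,y'_e$ over all these trials. Let ALG be the expected cost of IGS-Trial.

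**Lemma 5.** $\mathrm{ALG}=O\big(E\sum_iq_iy_i+\chi\,E\,\Sigma'\big)$.

*Proof.* Assume the right side is finite. Then Φ is finite almost surely, so v is audited indefinitely. Let Ψ be the cost of its verifier. The other verifiers spend at most Φ. Audits of v cost at most Ψ plus one step, and one step costs at most Φ. So the total cost is at most 3Φ + 2Ψ.

Apart from the confirmation test of a permanent trial, each certifying trial costs O(wτ) in expectation, by (T2). Note that $qy'_e=w\tau(1+qD)$.

Let $X_e=w_j\gamma_j^{-2}$ for the channel of the permanent trial on e, and let $l_e$ be its survivor number. By (T4), $D\,E\sum_eX_e\le16\,E\,\Sigma'$. Once $\gamma_j^22^s\ge8\ln(8r^2l_e^2s^2/\delta)$, each round of its test fails with probability at most 1/80. So this test has expected cost

$$O\big(X_e(D+\ln B+\ln r+\ln l_e)\big).$$

Each newly audited node has posterior at least 0.99. By (T2), each survivor is permanent with conditional probability at least 1/2. Thus $P(J>s)\le2^{-s}$ both for the rank J = r of v and for $J=l_e$. Since $\sum_eX_e\le dw_{\max}\gamma_0^{-2}\le2^{B/2}$, the events J > B contribute $O(2^{B/2}B2^{-B})=O(1)$. This is absorbed because $X_e\ge1$. Outside these events, ln J ≤ ln B. Hence $E\Psi=O(\chi E\,\Sigma')$, and Lemma 4 completes the proof. □

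**Complexity Analysis.** Suppose the priors are finitely supported. By (T3), only scales up to $32\gamma_0^{-2}$ matter. The probabilities for search trials follow from the formula in Lemma 1 and dynamic programming on one walk. The verifier needs q only within a factor of two, and only when $q\ge\gamma_0^2/(32D)$. By (T2), survival probabilities at polynomial ages give this accuracy. Each decision thus takes a number of arithmetic operations polynomial in the input size, $1/\gamma_0$, D and the number of queries so far.

## 6 THEORETICAL GUARANTEES

A *competitor* $\mathcal B$ is either a δ-correct algorithm or a strategy in the delay game, with finite expected cost. We run it on the same target and biases as our algorithm, with independent answers. Let $N_e$ be what it pays on edge e, including any surcharge. We show that whenever our indices are large, $\mathcal B$ probably pays a comparable amount.

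### 6.1 Indistinguishability

The indices control only the tails of the biases. The next lemma shows that this suffices.

**Lemma 6.** Let ±1-valued coins have means $b_j+g_j\le1$. The $b_j\in[0,1/2]$ are fixed, and the $g_j\ge0$ are independent with $P(g_j\ge g)\le\kappa_j/g^2$ for all g > 0. A randomized adaptive procedure tosses coin j a total of $n_j$ times, where $\sum_j\kappa_jn_j\le\epsilon$ always. Let P be the law of its transcript, and P⁰ the law when all $g_j=0$. Then $\mathrm{TV}(P,P^0)=O(\sqrt\epsilon)$.

*Proof.* Assume ε ≤ 1/32, and discard the coins with $\kappa_j>\epsilon$, which are never tossed. Expectations are under P⁰. The likelihood ratio is a product of factors $L_j$, one per coin, and $EL_j=1$ by optional stopping. So $\mathrm{KL}(P^0\|P)=\sum_jE\,\phi(L_j)$, where φ(L) = L − 1 − ln L. By Pinsker's inequality, it suffices to show that $E\phi(L_j)=O(\kappa_jEn_j)$.

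Drop the index j, and let ν be the law of g. For the tosses $Y_s$, put $X_s=Y_s/(1+bY_s)$. These variables have mean zero and $|X_s|\le2$. Let $S_t$ be their partial sums and $S^*=\max_{t\le n}|S_t|$. Doob's inequality gives $E(S^*)^2\le16En$. We have

$$L=\int L_g(n)\,d\nu,\qquad L_g(t)=\prod_{s\le t}(1+gX_s)\le e^{gS_t}.$$

Let $T_g$ be the first t with $g|S_t|\ge1$. Then $L_g\le e^3$ through time $T_g$. Put $\bar L=\int L_g(n\wedge T_g)\,d\nu$. This is the final value of a martingale with increments $O(\int g\,d\nu)=O(\sqrt\kappa)$. So $E(\bar L-1)^2=O(\kappa En)$. Optional stopping also gives

$$E|L-\bar L|\le2e^3\,E\,\nu(g\ge1/S^*)\le2e^3\kappa E(S^*)^2.$$

If L ≥ 1/8, then

$$\phi(L)=O\big(\min\{(L-1)^2,|L-1|\}\big)=O\big((\bar L-1)^2+|L-\bar L|\big).$$

It remains to treat L < 1/8. At least half of ν lies on $g\le\sqrt{2\kappa}\le1/4$, where $\ln(1+gX_s)\ge gX_s-4g^2$. Thus $-\ln L\le\ln2+\sqrt{2\kappa}S^*+8\kappa n\le1+\sqrt{2\kappa}S^*$. So L < 1/8 forces $\sqrt{2\kappa}S^*>1$, and then $\phi(L)\le4\kappa(S^*)^2$. □

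**Lemma 7.** Fix the history at a probe and nodes u, z ∈ A. Let $P_u$ and $P_z$ be the conditional laws, under these targets, of the transcript of $\mathcal B$ up to a stopping time. Let U be the sum of $w_j/y_e$ over its executed queries on the edges e between u and z. For an absolute $\epsilon_1>0$,

$$\mathrm{TV}(P_u,P_z)\le0.005+P_z(U>\epsilon_1).$$

*Proof.* Stop $\mathcal B$ just before a query that would make $U>\epsilon_1$. By coupling, it suffices to show that the stopped transcripts are within 0.005.

By Lemma 3(b), the channels off the path behave identically under u and z and are independent of those on it. We treat them as internal randomness. Compare both laws with the run in which the channels on the path are uninformative.

For a noisy competitor, this means fair coins. By (2) and Lemma 6, each distance is $O(\sqrt{\epsilon_1})$.

In the delay game, it means channels that never open. The query counts $n_j$ in that run are independent of the true delays on the path. By (2), the real run differs with probability at most $E\sum_j\nu_j(m_j\le n_j)\le32\epsilon_1$. □

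### 6.2 Local Lower Bounds

At a light probe, put $\lambda=\min_ey_e/x_e$. Let z be a *centroid* of A, so that every component of A − z has p-mass at most p(A)/2. Let F be the set of inner edges with no endpoint in the component containing v. If v = z, then F consists of all inner edges.

**Lemma 8.** There is an absolute ε > 0 with the following properties.

(a) Given the history at a heavy probe on e, $N_e\ge\epsilon y_e$ with probability at least 1/3.

(b) Given the history at a light probe, with probability at least 0.24 we have v ∈ A and $\sum_{e\in F}N_e\ge\epsilon\lambda$.

(c) Given the target and the dead certifying trials of its verifier on an incident edge e, $N_e\ge\epsilon y'_e$ with probability at least 1/3.

*Proof.* (a) Let z be the heavy node and u the other endpoint of e. Correctness gives $\mathrm{TV}(P_u,P_z)\ge0.8$ for the full transcript. By Lemma 7, $P_z(N_e>\epsilon_1y_e)\ge0.795$. Also π(z) ≥ 0.495.

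(b) Condition on v ∈ A, and put $\epsilon_2=0.005\epsilon_1$. Truncate $\mathcal B$ when it announces a query that takes its spending on inner edges above $\epsilon_2\lambda$. The transcript includes this announcement but not its outcome.

An inner edge e lies between z and v with probability $x_e\le y_e/\lambda$. So for each fixed transcript, the average of U over v is at most $\epsilon_2$. By Lemma 7 and Markov's inequality, the joint law of v and the transcript is within 0.01 of the law in which they are independent and the transcript follows $P_z$.

Under that independent law, any output is wrong with probability at least 1/2, because no node is heavy. So $\mathcal B$ finishes before truncation with probability at most 2(δ + 0.01) ≤ 0.22.

Each inner edge is outside F with probability at most 1/2. Given a truncated transcript, Markov's inequality shows that with probability at least 1/3, a quarter or more of the announced inner spending lies in F. Returning to the true law, $\sum_{e\in F}N_e\ge\epsilon_2\lambda/4$ with probability at least 0.78/3 − 0.01 = 0.25. Finally, π(A) ≥ 0.99.

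(c) Let z be the target, and generate the biases on e as follows, using the thresholds $\theta_j$ of (3).

- If $\theta_j>1/2$, draw $\gamma_j$ from $\nu_j$ and put $b_j=\gamma_j$.
- Otherwise draw $b_j$ from $\nu_j(\,\cdot\mid\gamma<\theta_j)$, or put $b_j=0$ if that event is null. Independently draw $\gamma'_j$ from $\nu_j$. If $\gamma_j'\ge\theta_j$, put $\gamma_j=\gamma_j'$ and call j *upgraded*. If not, put $\gamma_j=b_j$.

Then $\gamma_j$ has law $\nu_j$, and $b_j^2\le128w_jD/y'_e$. Condition on the $b_j$. Truncate $\mathcal B$ before its queries on e cost more than $\epsilon_3y'_e$, and compare it with the run that uses the biases $b_j$.

For a noisy competitor, (3) and Lemma 6 apply to the excesses $\gamma_j-b_j$ of the channels with $\theta_j\le1/2$. So the two runs are within $O(\sqrt{\epsilon_3})$. The run with biases $b_j$ has divergence at most $E\sum_jn_jb_j^2\le128\epsilon_3D$ from the run with fair coins on e.

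In the fair run, $\mathcal B$ outputs z before truncation with probability at most δ. Indeed, this run is the limit of runs in which the other endpoint of e is the target and the biases on e tend to zero. For any event $\mathcal E$ we have $P(\mathcal E)\ln(1/P'(\mathcal E))\le\mathrm{KL}(P\|P')+\ln2$. So the real run outputs z before truncation with probability at most

$$128\epsilon_3+\frac{\ln2}{\ln10}+O(\sqrt{\epsilon_3})\le0.4$$

for small $\epsilon_3$. It eventually outputs z with probability at least 0.9, so it is truncated with probability at least 1/2.

In the delay game, (3) shows that an upgraded channel opens before truncation with probability at most $64\epsilon_3$. Otherwise $\mathcal B$ is truncated, or it names a channel that is not upgraded. The surcharge for such a channel is at least $Dw_j/b_j^2\ge y'_e/128$. □

### 6.3 Global Charging

The local bounds could count the same payment many times. Permanent trials prevent this.

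**Lemma 9.** For every competitor, $E\sum_iq_iy_i+E\,\Sigma'=O\big(\epsilon^{-1}E\sum_eN_e\big)$. This holds whether our trials use noisy answers or delays.

*Proof.* Consider the heavy probes on a fixed edge e. At most one of their trials is permanent, and $q_i$ is the conditional probability that the i-th is. So the sum $Q_i=\sum_{i'\ge i}q_{i'}$ over these probes has conditional expectation at most 1.

Call i *good* if $Q_i\le6$ and $N_e\ge\epsilon y_i$. By Lemma 8(a) and Markov's inequality, this has conditional probability at least 1/6. Looking at the first good probe shows that the $q_i$ of the good probes sum to at most 6. Hence

$$E\sum_i q_iy_i\le6\,E\sum_{i\text{ good}}q_iy_i\le36\,\epsilon^{-1}EN_e.$$

Given the target, the same argument with Lemma 8(c) bounds the certifying trials on each incident edge.

Now consider the light probes. Let $A_i,z_i,F_i,\lambda_i$ be the objects of Section 6.2 at probe i. Let $x_i$ belong to the probed edge, so that $y_i=x_i\lambda_i$. Redefine

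$$Q_i=\sum_{i'\ge i}q_{i'}x_{i'}\mathbf 1[z_i\in A_{i'}].$$

Suppose $z_i\in A_{i'}$. By Lemma 3, with conditional probability at least $0.99q_{i'}x_{i'}$, trial i′ is permanent and its edge separates v from $z_i$. Then $z_i$ never returns to A. This can happen only once, so $Q_i$ has conditional expectation at most 1/0.99.

Call i *good* if $Q_i\le10$ and the event of Lemma 8(b) holds. This has conditional probability at least 0.1.

Fix an edge e, and let i be the first good probe with $e\in F_i$. For any later good i′ with $e\in F_{i'}$, the connected set $A_{i'}$ contains v and both endpoints of e. Since $e\in F_i$, it also contains $z_i$. The sum of $q_{i'}x_{i'}$ over all good probes with $e\in F_{i'}$ is therefore at most $Q_i\le10$. Consequently

$$E\sum_iq_ix_i\lambda_i\le\frac{10}{\epsilon}\,E\sum_{i\text{ good}}q_ix_i\sum_{e\in F_i}N_e\le\frac{100}{\epsilon}\,E\sum_eN_e.$$

Only (T1)–(T3) were used of our trials, so both implementations are covered. □

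**Theorem 2 (Near-Optimality).** In the model of Section 2, for every tree, target prior, independent bias priors, prices and δ ≤ 1/10,

$$c\cdot\mathrm{DEL}\le\mathrm{OPT}\le\mathrm{ALG}\le C\chi\cdot\mathrm{DEL},$$

where c, C > 0 are absolute constants. In particular, ALG = O(OPT) if also δ ≤ 1/B.

*Proof.* Theorem 1 gives the middle inequality. Lemmas 5 and 9, with a competitor from the delay game, give the last one.

For the first, play the delay game using its own trials. Every active trial is now permanent, so the first audited node is the target. Stop the search there. On each incident edge, run certifying trials until one is permanent, and name its channel. The surcharge is at most Dwτ. By Lemma 4, the expected total cost is $O(E\sum_iq_iy_i+E\,\Sigma')$. Now apply Lemma 9 with any δ-correct competitor. □

## 7 CONSEQUENCES

We use one fact about the delay game. Suppose prices are 1 and $P(m_j\le t)\le\kappa t$ for all j and t. Then every strategy satisfies

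$$E[\text{cost}]\ge\frac{E[\text{number of opened channels}]}{4\kappa}.\tag{4}$$

To see this, fix everything except $m_j$, and let t be the number of times j would be asked if it stayed closed. It opens with probability at most min(1, κt). Its expected cost is $E\min(m_j,t)\ge\frac12\min(t,\frac1{2\kappa})$.

Let OPT° be the optimal expected cost of a δ-correct algorithm that is told all biases.

**Theorem 3 (Value of Knowing the Rates).** If the bias priors are supported on $[\gamma_0,1/2]$, then ALG = O(χkh)·OPT°. For all k and h, and all sufficiently small δ, some such instance has OPT = Ω(kh)·OPT°.

*Proof.* Let the competitor know the biases. One answer has divergence $O(\gamma_j^2)$ between the two sides of its edge.

The path in Lemma 7 has at most 2kh channels. By (2), with probability at least 0.999 they all satisfy $\gamma_j^2=O(khw_j/y_e)$. The stopped transcripts then have divergence $O(kh\epsilon_1)$. So Lemma 7 holds with $\epsilon_1=\Omega(1/(kh))$.

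In Lemma 8(c), (3) shows that with probability at least 0.99 all channels on e satisfy $\gamma_j^2=O(kw_jD/y'_e)$. The truncated runs for the two endpoints of e then have divergence $O(k\epsilon_3D)$, so $\epsilon_3=\Omega(1/k)$ suffices. Thus Lemma 8 holds with ε = Ω(1/(kh)), and Lemmas 5 and 9 give the upper bound.

For the lower bound, attach L = ⌈khD⌉ paths of h edges to a root. Give each edge k unit-price channels with $\gamma^{-2}$ uniform on {4, 8, …, 4kh}. Put all but a sufficiently small mass of p uniformly on the leaves. For small δ we have χ ≤ 2.

In the delay game, the run does not depend on the target leaf until a channel on its path opens. So Ω(L) channels open on average, and (4) gives DEL = Ω(khL).

The least delay on a path has expectation O(1). A player who knows the delays opens the best channel on each path and then one at the indicated leaf, at cost O(L + Dkh) = O(L). Apply Theorem 2 to the original priors and to point-mass priors. □

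**Theorem 4 (Paths).** Let H be a path with a uniform target and one unit-price channel per edge. Let the biases be independent with a common prior μ on $[\gamma_0,1]$, and let δ ≤ min(1/10, 1/B). For all $n\ge n_0(\mu,\delta)$,

$$\mathrm{OPT}=\Theta\Big(\frac{\log n}{\kappa}\Big),\qquad \kappa=\max_{g}\,g^2\mu(\gamma\ge g).$$

*Proof.* By Theorem 2 it suffices to estimate DEL. Given the delays, a strategy is a binary decision tree, so it opens at least log₂ n channels on average. Now (4) gives the lower bound.

For the upper bound, take a maximizing g. Try fresh edges in the middle third of the current interval, asking each $\lceil g^{-2}\rceil$ times, until one opens. Each cut costs at most 2/κ in expectation. Switch to plain bisection when the interval is shorter than log³ n or log² n edges have been tried. The second event has probability o(1) by Markov's inequality. So the bisection and the surcharges cost o(log n) in expectation. □

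## 8 RELATED WORK

### 8.1 Interactive Graph Search

Tao et al. [1] introduced IGS, and [2, 3] are the closest noisy models. For noiseless trees with known costs, Szyfelbein [4] gives a (4+ε)-approximation of the average cost. Our light probes follow the sparsest-cut rule analyzed by Charikar and Chatziafratis [5].

### 8.2 Noisy Search and Active Learning

Correcting errors by backtracking goes back to Feige et al. [6]. Dereniowski et al. [7] obtain sharp bounds for a common known error rate. Karp and Kleinberg [8] and Gretta and Price [9] allow unknown probabilities that are monotone along a path. Gan et al. [10] give polylogarithmic approximations for general hypothesis testing with known, separated outcome laws. We know of no earlier constant-factor guarantee for hidden node-dependent rates.

Finding a good coin in a two-type population is studied in [11, 12]. Lee and Valiant [13] also abandon a coin when its running sum reaches zero. The symmetry behind (T1) is that of von Neumann's fair-coin procedure [14]. Our confirmation test is a standard test of power one [15].

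### 8.3 Index Policies and Unknown Costs

The ratio τ/q follows Gittins [16] and the restart analysis of Luby et al. [17]. Gupta et al. [18] combine such indices with greedy algorithms. Apart from its surcharge, our delay game is the unknown-cost model of Nadimpalli et al. [19] with a prior on the costs, a variant they propose for study. Their influence-based bounds for Boolean functions are a noiseless counterpart of Theorem 3.

## 9 DISCUSSION

**Expertise Modeling.** The model of [3] also has a latent expertise shared across nodes, which may be negative. Our results do not cover such correlations, undetected adversarial workers, or workers who repeat their earlier answers.

**Many Tasks.** When several independent tasks share the same biases, it can pay to explore for later ones. A searcher who knows the biases can simulate the other tasks, so each task still costs at least OPT°. Under the assumptions of Theorem 3, running IGS-Trial afresh on each task is therefore within O(χkh) of optimal. We do not obtain a constant factor in this setting.

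**Other Limits.** The proofs use the tree structure and do not cover general DAGs. We do not know whether the factor χ can be removed. Our constants are large, and we have not evaluated the algorithm experimentally.

## 10 CONCLUSION

For one search on a tree with independent hidden error rates from known priors, noisy IGS costs the same as noiseless search with hidden delays, up to a factor O(χ). An explicit index policy attains this cost. It is optimal up to an absolute constant when δ ≤ min(1/10, 1/B).
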